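\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\Pc{{\mathcal P}}
\newcommand\PC{{\operatorname{PC}}}
\newcommand\vol{\operatorname{vol}}
\newcommand\Reals{{\mathbb R}}
\newcommand\Ints{{\mathbb Z}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{The heaviest purely crossing partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic moments of random Vandermonde matrices with independent uniform phases are sums of weights attached to set partitions.
The largest weight of a purely crossing partition is found, with all the partitions attaining it, both for each number of blocks and for each size of the ground set.
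For $k\ge2$ blocks it is $2/(k+1)$.
This is derived from a sharp inequality for volumes of flow polytopes of $4$-edge-connected multigraphs.
\end{abstract}

\maketitle

\section{Introduction}

We write $\Pc(n)$ for the set of partitions of $[n]=\{1,\ldots,n\}$.
Elements of $[n]$ are read modulo $n$, so that the successor of $n$ is $1$.

\begin{defi}
A partition $\pi\in\Pc(n)$ is {\em connected} if no nonempty interval of $[n]$ other than $[n]$ is a union of blocks of $\pi$.
It is {\em purely crossing} if, in addition, no element lies in the same block as its successor.
The set of purely crossing partitions of $[n]$ is denoted $\PC(n)$.
\end{defi}

\begin{defi}\label{defi:weight}
For $\pi\in\Pc(n)$, let
\[
K_\pi=\Big\{s\in\Reals^n\;\Big|\;\sum_{p\in B}(s_p-s_{p-1})=0\text{ for every block }B\in\pi\Big\}.
\]
The {\em weight} $w_\pi$ is the volume of $K_\pi\cap[0,1]^n$, where volume on $K_\pi$ is normalized so that the lattice $K_\pi\cap\Ints^n$ has covolume $1$.
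\end{defi}

These weights are due to Ryan and Debbah~\cite{RD}, who showed that $\sum_{\pi\in\Pc(n)}w_\pi$ is the $n$-th asymptotic moment of a square random Vandermonde matrix with uniform phases.
They also showed that $0<w_\pi\le1$, and that $w_\pi=1$ exactly when $\pi$ is noncrossing.
Boedihardjo and Dykema~\cite{BD} reduced the computation of the weights to the case of purely crossing partitions, by nested evaluation of certain $C[0,1]$-valued multilinear maps.
Dykema~\cite{Dy} enumerated the purely crossing partitions and expressed the reduction by generating series.
The reduction says nothing about the size of the terms on which it stops.

In this note, we ask how heavy a purely crossing partition can be.
There are two natural parameters, the number of blocks and the size of the ground set, and we give the exact answer for each.

\begin{thm}\label{thm:blocks}
If $\pi$ is a connected partition with $k$ blocks, then
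\[
w_\pi\le\frac2{k+1}.
\]
For purely crossing $\pi$, equality holds if and only if $\pi$ is a partition of $[2k]$ that is a cyclic shift of
\begin{equation}\label{eq:extremal}
\big\{\{i,i+k\}\mid 1\le i\le k\big\}
\quad\text{or}\quad
\big\{\{k,2k\}\big\}\cup\big\{\{i,2k-i\}\mid1\le i<k\big\}.
\end{equation}
Both of these are purely crossing for every $k\ge2$.
\end{thm}

Let $f_m$ be the $m$-fold convolution of the indicator function of $[-\frac12,\frac12]$, and put
\[
u_m=f_m(0),\qquad v_n=\int_{-1/2}^{1/2}f_{n-4}(s)\big(\tfrac34-s^2\big)\,ds\quad(n\ge7).
\]

\begin{thm}\label{thm:size}
Let $\pi\in\PC(n)$, where $n=4$ or $n\ge6$.
\begin{enumerate}
\item[(a)] If $n$ is even, then $w_\pi\le u_n$, with equality if and only if the blocks of $\pi$ are the set of odd numbers and the set of even numbers.
\item[(b)] If $n$ is odd, then $w_\pi\le v_n$, with equality if and only if $\pi$ has three blocks and one of them has two elements.
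\end{enumerate}
The bound is attained for every such $n$.
\end{thm}

For the remaining values of $n$, the set $\PC(n)$ is empty.
The first few maxima are displayed in Table~\ref{tab:max}.
As $n\to\infty$, we have $u_n\sim(1.3819\ldots)n^{-1/2}$ and $v_n\sim\frac23u_n$, so the dependence on parity persists.

\begin{table}[ht]
\caption{The largest weight of an element of $\PC(n)$.}
\label{tab:max}
\begin{center}
\begin{tabular}{r||c|l}
$n$ & weight & one partition attaining it \\ \hline\hline
$4$ & $2/3$ & $\{1,3\},\{2,4\}$ \\ \hline
$6$ & $11/20$ & $\{1,3,5\},\{2,4,6\}$ \\ \hline
$7$ & $9/20$ & $\{1,3\},\{2,4,6\},\{5,7\}$ \\ \hline
$8$ & $151/315$ & $\{1,3,5,7\},\{2,4,6,8\}$ \\ \hline
$9$ & $233/630$ & $\{1,3\},\{2,4,6,8\},\{5,7,9\}$ \\ \hline
$10$ & $15619/36288$ & $\{1,3,5,7,9\},\{2,4,6,8,10\}$ \\ \hline
$11$ & $29179/90720$ & $\{1,3\},\{2,4,6,8,10\},\{5,7,9,11\}$ \\ \hline
\end{tabular}
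\end{center}
\end{table}

The weights of the first partition in~\eqref{eq:extremal} and of the partition in Theorem~\ref{thm:size}(a) were computed by Tucci and Whiting~\cite[Examples 5 and 6]{TW}, as examples.
The weights of pair partitions also occur for Toeplitz matrices, where Hammond and Miller~\cite{HM} showed that most of them tend to zero.
The best bound in terms of $k$ that we can extract from earlier work is $w_\pi\le k^{-1/2}$.
It comes from the graph $G_\pi$ of Section~\ref{sec:flows}, which is $4$-edge-connected when $\pi$ is connected.
The Euclidean volume of $K_\pi\cap[0,1]^n$ is at most $2^{(k-1)/2}$, by Ball's theorem on sections of cubes~\cite{Ba}.
The squared Euclidean covolume of the lattice is the number of spanning trees of $G_\pi$, and this is at least $k2^{k-1}$ by a theorem of Ok and Thomassen~\cite{OT}.

In Section~\ref{sec:blocks} we prove the bound $2/(k+1)$ for all $4$-edge-connected graphs with $k$ vertices, whether or not they come from partitions.
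The extremal graph is the cycle with doubled edges.
The same graph is extremal for spanning trees~\cite{OT} and for network reliability, by the theorem of Lomonosov and Polesskii~\cite{LP}, and the idea of an induction that averages over contractions comes from that subject.
The new ingredient is Lemma~\ref{lem:key}, which gives a sharp lower bound for the volume gained by contraction.
Theorem~\ref{thm:size} is proved in Section~\ref{sec:size}, using the same lemma and a monotonicity theorem of Bartha, Fodor and Gonz\'alez Merino~\cite{BFG}.
Section~\ref{sec:matrices} returns to random matrices and to arbitrary partitions.

\medskip\noindent
{\bf Notation.}
Graphs are finite and may have loops and parallel edges.
A {\em bundle} is the set of all edges joining two given distinct vertices, and its size is the {\em multiplicity} of each of its edges.
A graph is $\lambda$-edge-connected if at least $\lambda$ edges leave every nonempty proper set of vertices; in particular, this holds for graphs with one vertex.
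It is {\em Eulerian} if it is connected and all degrees are even.
If $F$ is a forest in $G$, then $G/F$ is obtained by contracting the edges of $F$ and deleting all loops.
This operation preserves both of the properties just defined.
For $k\ge3$, let $D_k$ be the cycle on $k$ vertices with every edge doubled, and let $D_2$ consist of four parallel edges.

\section{Flows and connected partitions}
\label{sec:flows}

Let $G$ be a connected graph with edge set $E$, and orient the edges arbitrarily.
A {\em flow} is a vector $\xi\in\Reals^E$ for which inflow equals outflow at every vertex.
Let $Z(G)$ be the space of flows, and let $\vol$ be the Lebesgue measure on $Z(G)$ for which the integer flows have covolume $1$.
For any spanning tree $T$, the values $(\xi_e)_{e\notin T}$ are coordinates on $Z(G)$, and in these coordinates $\vol$ is the usual Lebesgue measure.

\begin{defi}
Let $Q(G)=Z(G)\cap[-\frac12,\frac12]^E$ and $w(G)=\vol Q(G)$.
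\end{defi}

The number $w(G)$ does not depend on the orientation and is not changed by deleting loops.
If $F$ is a forest, then on extending it to a spanning tree we see that
\begin{equation}\label{eq:contract}
w(G/F)=\vol\big\{\xi\in Z(G)\;\big|\;|\xi_e|\le\tfrac12\text{ for all }e\notin F\big\}\ge w(G).
\end{equation}

For $\pi\in\Pc(n)$, let $G_\pi$ be the graph whose vertices are the blocks of $\pi$ and which has, for each $p\in[n]$, an edge from the block of $p$ to the block of $p+1$.
This graph is Eulerian, and a block $B$ has degree $2|B|$.
Conversely, an Euler tour of an Eulerian graph with $n\ge1$ edges exhibits it as $G_\pi$ for some $\pi\in\Pc(n)$.

\begin{lemma}\label{lem:dictionary}
We have $w_\pi=w(G_\pi)$.
The partition $\pi$ is connected if and only if $G_\pi$ is $4$-edge-connected.
It is purely crossing if and only if $G_\pi$ is $4$-edge-connected and loopless.
\end{lemma}
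\begin{proof}
By definition, $K_\pi=Z(G_\pi)$.
This space contains $(\frac12,\ldots,\frac12)$, and translation by that vector takes $Q(G_\pi)$ onto $K_\pi\cap[0,1]^n$.

A nonempty proper set of vertices of $G_\pi$ corresponds to a nonempty proper subset $X$ of $[n]$ that is a union of blocks.
The number of edges in the corresponding cut is twice the number of maximal cyclic intervals in $X$.
It is therefore less than $4$ exactly when $X$ or its complement is an interval.
Finally, loops correspond to elements that lie in the same block as their successors.
\end{proof}

The function $f_m$ is even and is nonincreasing on $[0,\infty)$.
Hence $u_{m+1}=\int_{-1/2}^{1/2}f_m\le u_m$.
We will use the standard formulas $f_2(s)=\max(1-|s|,0)$,
\[
f_3(s)=\tfrac34-s^2\quad\text{and}\quad f_5(s)=\tfrac{115}{192}-\tfrac58s^2+\tfrac14s^4\qquad(|s|\le\tfrac12),
\]
and the values
\[
u_3=\tfrac34,\quad u_4=\tfrac23,\quad u_5=\tfrac{115}{192},\quad u_6=\tfrac{11}{20},\quad u_7=\tfrac{5887}{11520},\quad u_8=\tfrac{151}{315}.
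\]
A graph consisting of one bundle of size $m$ has $w=u_m$.

Suppose that $e$ is an edge of $G$ with distinct ends $x,y$ and multiplicity $m$, and let $G'$ be obtained by deleting the bundle of $e$.
If $G'$ is connected, consider the assignments of values in $[-\frac12,\frac12]$ to the edges of $G'$ that carry a net amount $s$ from $y$ to $x$ and are conserved at the other vertices.
They lie in a translate of $Z(G')$.
Let $\rho(s)$ be their volume.

\begin{lemma}\label{lem:bundle}
With this notation, $w(G)\le u_m\,w(G/e)$.
If $G'$ is connected, then
\begin{equation}\label{eq:rho}
w(G)=\int f_m\,\rho,\qquad w(G/e)=\int\rho.
\end{equation}
If, moreover, $w(G/e)\le A$ and $\rho\le M$ everywhere, then
\begin{equation}\label{eq:refined}
w(G)\le M\int_{-A/2M}^{A/2M}f_m.
\end{equation}
\end{lemma}
\begin{proof}
If $G'$ has two components $G_1$ and $G_2$, then the net flow through the bundle is zero, and $w(G)=u_mw(G_1)w(G_2)=u_mw(G/e)$.

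If $G'$ is connected, use the coordinates given by a spanning tree of $G'$.
They include the $m$ values on the bundle, which we orient from $x$ to $y$.
When these values have sum $s$, the remaining coordinates range over a set of volume $\rho(s)$.
This gives the first formula in~\eqref{eq:rho}, and dropping the constraint on $\xi_e$ gives the second.
The two inequalities follow because $f_m$ is even and nonincreasing on $[0,\infty)$.
\end{proof}

If $G'$ is a path of bundles from $y$ to $x$, then $\rho$ is the product of the corresponding functions $f_{m_i}$.
So a cycle of bundles of sizes $m_1,\ldots,m_k\ge1$ has
\begin{equation}\label{eq:cycle}
w=\int f_{m_1}\cdots f_{m_k}.
\end{equation}
In particular, $w(D_k)=\int f_2^k=2/(k+1)$.

\section{Partitions with a given number of blocks}
\label{sec:blocks}

\begin{lemma}\label{lem:key}
Let $G$ be $3$-edge-connected.
Let $\lambda\ge3$, and suppose that a subgraph $S$ of $G$ is a subdivision of a loopless $\lambda$-edge-connected graph $H$ with at least two vertices.
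Let $P_1,\ldots,P_h$ be the paths in $S$ that correspond to the edges of $H$.
Then
\[
\sum_{j=1}^h\big(w(G/P_j)-w(G)\big)\ge(\lambda-2)\,w(G).
\]
\end{lemma}
\begin{proof}
Orient $G$ so that each $P_j$ is a directed path.
For an edge $e$ of $S$ and $\eps\in\{1,-1\}$, let
\[
Q_{e,\eps}=\big\{\xi\in Q(G)\;\big|\;\tfrac12>\eps\xi_e>|\xi_f|\text{ for all edges }f\ne e\text{ of }S\big\}.
\]
These sets are disjoint.
Since $G$ is $3$-edge-connected, for distinct edges $e$ and $f$ there is a cycle that contains $e$ and avoids $f$.
So the functionals $\xi_e$ and $\xi_e\pm\xi_f$ are nonzero on $Z(G)$, and the sets $Q_{e,\eps}$ cover $Q(G)$ up to a null set.
It therefore suffices to prove, for each $P=P_j$, that
\begin{equation}\label{eq:onepath}
w(G/P)-w(G)\ge(\lambda-2)\sum_{e\in P}\sum_{\eps=\pm1}\vol Q_{e,\eps}.
\end{equation}

By Menger's theorem in $H$, the ends of $P$ are joined by $\lambda-1$ edge-disjoint paths in $S$ that use no edge of $P$.
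Send $\lambda-1$ units along $P$ and return one unit along each of these paths.
We obtain a flow $\zeta$ that equals $\lambda-1$ on $P$, has absolute value at most $1$ on the other edges of $S$, and vanishes outside $S$.
For $e\in P$, define the affine map
\[
\Phi_{e,\eps}:Z(G)\to Z(G),\qquad\Phi_{e,\eps}(\xi)=\xi+\big(\tfrac\eps2-\xi_e\big)\zeta.
\]
Its linear part $\xi\mapsto\xi-\xi_e\zeta$ has determinant $1-\zeta_e=2-\lambda$.
Thus it multiplies volumes by $\lambda-2$.

Let $\xi\in Q_{e,\eps}$, $\eta=\Phi_{e,\eps}(\xi)$ and $t=\eps\xi_e\in(0,\frac12)$, so that $\eta=\xi+\eps(\frac12-t)\zeta$.
Outside $S$, we have $\eta_f=\xi_f$.
For an edge $f$ of $S$ not in $P$, we have $|\eta_f|\le t+(\frac12-t)=\frac12$.
On $P$, we have
\[
\eps\eta_e=t+(\lambda-1)\big(\tfrac12-t\big)>\tfrac12,\qquad|\eta_f|<\eps\eta_e\quad(f\in P,\ f\ne e).
\]
Hence $\eta$ belongs to the set in~\eqref{eq:contract} with $F=P$, but not to $Q(G)$.
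Furthermore, $\eta$ determines $e$ and $\eps$, as the position and the sign of its coordinate of largest absolute value on $P$.
So the images $\Phi_{e,\eps}(Q_{e,\eps})$, for $e\in P$ and $\eps=\pm1$, are disjoint.
This proves~\eqref{eq:onepath}.
\end{proof}

Taking $S=H=G$, we find that a loopless $\lambda$-edge-connected graph with $n\ge1$ edges and $\lambda\ge3$ satisfies
\begin{equation}\label{eq:average}
(n+\lambda-2)\,w(G)\le\sum_{e\in E}w(G/e).
\end{equation}
For $G=D_k$ and $\lambda=4$, this is an equality.
When $G$ has $k$ vertices and more than $2k$ edges, the average in~\eqref{eq:average} has too many terms for our induction.
We will instead average over a sparse subgraph.

\begin{lemma}\label{lem:subdivision}
Every $4$-edge-connected graph with at least two vertices contains a subdivision of a loopless, $4$-regular, $4$-edge-connected graph with at least two vertices.
\end{lemma}
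\begin{proof}
Choose distinct vertices $x,y$ and four edge-disjoint paths $R_1,\ldots,R_4$ from $x$ to $y$ whose total length is as small as possible, the minimum being taken over $x$ and $y$ as well.
Let $S$ be the union of these paths.

Suppose a vertex $z\notin\{x,y\}$ lies on three of the paths, say $R_1,R_2,R_3$.
Their initial segments lead from $x$ to $z$.
So does $R_4$ followed by the reversed final segment of $R_1$.
These four trails are edge-disjoint and omit the final segments of $R_2$ and $R_3$, which contradicts minimality.

Thus every vertex of $S$ has degree $2$ or $4$.
Suppressing the vertices of degree $2$, we get a $4$-regular graph $H$.
It is the union of four edge-disjoint paths from $x$ to $y$, so it is loopless, and each of its other vertices lies on two of these paths.
A cut separating $x$ from $y$ meets all four paths.
For any other cut, the side not containing $x$ and $y$ contains a vertex, and each of the two paths through this vertex crosses the cut at least twice.
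So $H$ is $4$-edge-connected.
\end{proof}

\begin{thm}\label{thm:graphs}
If $G$ is a $4$-edge-connected graph with $k$ vertices, then
\[
w(G)\le\frac2{k+1}.
\]
For $k\ge2$, equality holds if and only if $G$ is $D_k$, apart from loops.
\end{thm}
\begin{proof}
We may assume that $G$ is loopless, and we use induction on $k$.
If $k=1$, then $w(G)=1$.
If $k=2$, then $w(G)=u_m$ for some $m\ge4$, and $u_m\le u_5<u_4=\frac23$ for $m\ge5$.

Let $k\ge3$.
Take $S$ and $H$ from Lemma~\ref{lem:subdivision}, and let the paths $P_1,\ldots,P_h$ have lengths $\ell_1,\ldots,\ell_h$.
The graph $H$ has $h/2$ vertices, and $S$ has $\sum_j(\ell_j-1)$ further vertices.
Therefore
\begin{equation}\label{eq:count}
\sum_{j=1}^h(2\ell_j-1)=2|V(S)|\le2k.
\end{equation}
Since $G/P_j$ has $k-\ell_j$ vertices, the induction hypothesis gives
\begin{equation}\label{eq:IH}
w(G/P_j)\le\frac2{k+1-\ell_j}=\frac2{k+1}\Big(1+\frac{\ell_j}{k+1-\ell_j}\Big).
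\end{equation}
We also note that
\begin{equation}\label{eq:linear}
\frac\ell{k+1-\ell}\le\frac{2\ell-1}k\qquad\text{whenever}\quad1\le2\ell-1\le k,
\end{equation}
because $(2\ell-1)(k+1-\ell)-k\ell=(\ell-1)(k+1-2\ell)$.

Suppose first that $2\ell_j-1\le k$ for all $j$.
Lemma~\ref{lem:key} with $\lambda=4$, together with \eqref{eq:count}--\eqref{eq:linear}, yields
\begin{equation}\label{eq:main}
(h+2)\,w(G)\le\sum_{j=1}^hw(G/P_j)\le\frac2{k+1}\Big(h+\sum_{j=1}^h\frac{2\ell_j-1}k\Big)\le\frac2{k+1}(h+2).
\end{equation}
Otherwise, say $2\ell_h-1>k$.
Then $\sum_{j<h}(2\ell_j-1)<k$, so~\eqref{eq:linear} applies to every $j<h$.
Deleting from $H$ the edge that corresponds to $P_h$ leaves a $3$-edge-connected graph.
Lemma~\ref{lem:key} with $\lambda=3$, applied to $P_1,\ldots,P_{h-1}$, yields
\[
h\,w(G)\le\frac2{k+1}\Big(h-1+\sum_{j<h}\frac{2\ell_j-1}k\Big)<\frac2{k+1}\,h.
\]
This proves the inequality.

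Now suppose $w(G)=2/(k+1)$.
Then we are in the first case, and equality holds throughout~\eqref{eq:main}.
So $S$ contains every vertex of $G$, equality holds in~\eqref{eq:IH} for all $j$, and for each $j$ either $\ell_j=1$ or $2\ell_j-1=k$.
Since $h\ge4$, it follows from~\eqref{eq:count} that at most one $P_j$ has more than one edge.

Let $e$ be any of the $P_j$ that consist of a single edge, with ends $x,y$ and multiplicity $m$.
Then $w(G/e)=2/k$, so by induction $G/e=D_{k-1}$.
Hence all vertices of $G$ other than $x$ and $y$ have degree $4$, and
\[
\deg x+\deg y=4+2m.
\]
In particular, $m\ge2$.
If $m\ge4$, then Lemma~\ref{lem:bundle} gives $w(G)\le\frac23\cdot\frac2k<\frac2{k+1}$.
If $m=3$, then deleting the bundle leaves $G$ connected.
As $f_3<\frac34$ almost everywhere, \eqref{eq:rho} then gives $w(G)<\frac34\cdot\frac2k\le\frac2{k+1}$.
Thus $m=2$, and $G$ is $4$-regular.

Suppose some $P_j$ has interior vertices.
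All the other vertices of $G$ have degree $4$ in $S$, so all of their edges lie in $S$.
Then only two edges of $G$ leave the interior of $P_j$, which is impossible.
Hence every $P_j$ is a single edge and $S=G$.
We have shown that $G$ is connected and $4$-regular and that all of its edges have multiplicity $2$.
So $G=D_k$.
The converse follows from~\eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
By Lemma~\ref{lem:dictionary} and Theorem~\ref{thm:graphs}, we need only identify the partitions with $G_\pi=D_k$.
Those in~\eqref{eq:extremal} and their cyclic shifts have this property, and for $k=2$ there is clearly no other.

Let $k\ge3$.
An Euler tour of $D_k$ is a closed walk on the cycle $\Ints/k\Ints$ that traverses each edge twice.
The net number of forward traversals is the same for all edges, and is $\pm2$ or $0$.
If it is $\pm2$, then the walk goes twice around the cycle, giving the first partition in~\eqref{eq:extremal}.
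If it is $0$, then the walk lifts to a closed walk on $\Ints$ that uses each edge at most once in each direction.
Starting from its minimum, this walk goes up $k$ steps and then down $k$ steps.
This gives a cyclic shift of the second partition.
\end{proof}

\section{Partitions of a given size}
\label{sec:size}

The number $\sqrt m\,u_m$ is the volume of the central section of the unit cube in $\Reals^m$ perpendicular to a main diagonal.
By Theorem~1 and Corollary~1 of~\cite{BFG}, whose proof uses interval arithmetic, this volume is strictly increasing for $m\ge3$ and stays below its limit $1.3819\ldots<\sqrt2$.
Thus
\begin{equation}\label{eq:BFG}
u_q>u_p\sqrt{p/q}\quad\text{and}\quad u_p^2<2/p\qquad(3\le p<q).
\end{equation}
It follows that
\begin{equation}\label{eq:submult}
u_pu_q<u_{p+q}\qquad(p,q\ge3,\ p+q\ge7).
\end{equation}
Indeed, if $p\le q$, then $u_p<\sqrt{q/(p+q)}$, because $\frac23<\sqrt{1/2}$ when $p\ge4$ and $\frac34<\sqrt{4/7}$ when $p=3$.

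Throughout this section, $G$ is a loopless $4$-edge-connected graph with $k\ge2$ vertices and $n$ edges.
Note that $n\ge2k$.
By~\eqref{eq:average}, it has an edge $e$ such that
\begin{equation}\label{eq:goodedge}
w(G)\le\frac n{n+2}\,w(G/e).
\end{equation}
If $e$ has multiplicity $m$, then $G/e$ has $n-m$ edges.

\begin{prop}\label{prop:un}
We have $w(G)\le u_n$, with equality if and only if $k=2$.
\end{prop}
\begin{proof}
Equality holds if $k=2$.
Let $k\ge3$, and take $e$ as in~\eqref{eq:goodedge}, of multiplicity $m$.
Then $n-m\ge4$ and, by induction on $k$, $w(G/e)\le u_{n-m}$.
If $m\ge3$, then Lemma~\ref{lem:bundle} and~\eqref{eq:submult} give $w(G)\le u_mu_{n-m}<u_n$.
If $m\le2$, then
\[
w(G)\le\frac n{n+2}\,u_{n-2}<\frac n{n+2}\sqrt{\frac n{n-2}}\,u_n<u_n,
\]
since $n/(n-2)\le1+4/n<(1+2/n)^2$.
\end{proof}

For odd $n$, an Eulerian graph cannot have $k=2$, and a finer comparison is needed.
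Let $\Delta(a,b,c)$ be the graph on three vertices whose bundles have sizes $a\ge b\ge c\ge0$.
It is $4$-edge-connected when $b+c\ge4$, and is then Eulerian when $a,b,c$ have the same parity.
By~\eqref{eq:cycle}, $v_n=w(\Delta(n-4,3,1))$.
Put
\[
\theta_n=\tfrac23\,u_{n-3}.
\]
The functions $f_{n-4}$ and $f_3$ are both nonincreasing in $|s|$, so Chebyshev's integral inequality on $[-\frac12,\frac12]$ gives the first of the inequalities
\begin{equation}\label{eq:cheb}
\theta_n\le v_n\le\tfrac23\,u_{n-4}.
\end{equation}
The second follows from $f_{n-4}\le u_{n-4}$.
We will show that, for odd $n$, every Eulerian $G$ other than $\Delta(n-4,3,1)$ has $w(G)<\theta_n$.
From the listed values of $u_m$, and from~\eqref{eq:BFG} for $u_9$, we have
\begin{equation}\label{eq:theta}
\theta_9>0.366,\qquad\theta_{10}>0.340,\qquad\theta_{11}>0.319,\qquad\theta_{12}>0.301.
\end{equation}
Direct integration in~\eqref{eq:cycle} gives the values in Table~\ref{tab:triangles}, except for the third, which is $u_4^2$.

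\begin{table}[ht]
\caption{Some graphs with three vertices.}
\label{tab:triangles}
\begin{center}
\begin{tabular}{c||c|c|c|c|c}
$(a,b,c)$ & $(2,2,2)$ & $(3,3,1)$ & $(4,4,0)$ & $(4,2,2)$ & $(3,3,3)$ \\ \hline
$w(\Delta(a,b,c))$ & $1/2$ & $9/20$ & $4/9$ & $71/180$ & $12/35$
\end{tabular}
\end{center}
\end{table}

\begin{lemma}\label{lem:three}
Suppose $G=\Delta(a,b,c)$ is Eulerian.
\begin{enumerate}
\item[(i)] If $n$ is odd and $(a,b,c)\ne(n-4,3,1)$, then $w(G)<\theta_n$.
\item[(ii)] If $n=6$, then $w(G)=\frac12$. If $n=7$, then $w(G)=\frac9{20}$. If $n\ge8$, then $w(G)\le\frac23u_{n-4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p\le q$ be the numbers $a$ and $b+c$, in increasing order.
By Lemma~\ref{lem:bundle}, $w(G)\le u_pu_q$.

In (i), the numbers $a,b,c$ are odd and $b+c\ge6$.
If $a=3$, then $w(G)=12/35<\theta_9$.

If $a=5$, apply~\eqref{eq:refined} to the bundle of size $a$, with $A=u_{b+c}$ and $M=\sqrt2\,A$.
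This is allowed, since $\rho=f_bf_c\le u_b<\sqrt2\,u_{2b}\le M$.
The mean of $f_5$ over the interval $|s|\le1/\sqrt8$ is $\frac{110}{192}+\frac1{1280}<0.574$.
So $w(G)<0.574\,A$, whereas~\eqref{eq:BFG} gives
\[
\theta_n=\tfrac23u_{b+c+2}>\tfrac23\sqrt{3/4}\,A>0.577\,A.
\]

If $a\ge7$, then $6\le p<q$, and~\eqref{eq:BFG} gives
\[
\theta_n^2>\frac49\cdot\frac q{p+q-3}\,u_q^2\ge\frac{2(p+1)}{9(p-1)}\,u_q^2.
\]
The last fraction is at least $u_p^2$.
For $p=6$ this says $\frac{14}{45}\ge\frac{121}{400}$, and for $p\ge7$ the fraction is at least $2/p$.
This proves (i).

In (ii), the only graphs with $n=6$ and $n=7$ are $\Delta(2,2,2)$ and $\Delta(3,3,1)$.
For odd $n\ge9$, use (i) and~\eqref{eq:cheb}.
For even $n\ge8$, the number $p$ is even and at least $4$.
If $p=4$, then $u_pu_q=\frac23u_{n-4}$.
If $p\ge6$, then
\[
\big(\tfrac23u_{n-4}\big)^2>\frac49\cdot\frac q{p+q-4}\,u_q^2\ge\frac{2p}{9(p-2)}\,u_q^2\ge\frac2p\,u_q^2>u_p^2u_q^2.\qedhere
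\]
\end{proof}

\begin{lemma}\label{lem:four}
If $G$ is Eulerian, $k=4$ and $n\ge9$, then $w(G)<\theta_n$.
\end{lemma}
\begin{proof}
Let $e$ be an edge of largest multiplicity $m$.
Lemma~\ref{lem:three}(ii) applies to $G/e$, which has $n'=n-m\ge6$ edges.
We combine it with Lemma~\ref{lem:bundle} and~\eqref{eq:BFG}.

{\em Case $m\ge4$.}
If $n'=6$, then $w(G)\le\frac12u_m<\frac23\sqrt{4/7}\,u_m<\theta_n$.
If $n'=7$, then $w(G)\le\frac9{20}u_m<\frac23\sqrt{1/2}\,u_m<\theta_n$.
If $n'\ge8$, let $4\le p\le q$ be the numbers $m$ and $n'-4$, in increasing order.
Then $w(G)\le\frac23u_pu_q<\theta_n$, because
\[
u_{n-3}=u_{p+q+1}>\sqrt{q/(2q+1)}\,u_q\ge\tfrac23u_q\ge u_pu_q.
\]

{\em Case $m=3$.}
If $n\ge13$, then $w(G)\le\frac34\cdot\frac23u_{n-7}<\theta_n$, since $u_{n-3}>\sqrt{3/5}\,u_{n-7}$ and $\sqrt{3/5}>\frac34$.

For $9\le n\le12$ we use~\eqref{eq:refined}.
The graph $G'$, obtained by deleting the bundle of $e$, is connected.
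We claim that $\rho\le\frac23$.
Suppose one of the two vertices not on $e$, say $z$, is not a cut vertex of $G'$, and let $d\ge4$ be its degree.
Choose a spanning tree of $G'$ in which $z$ is a leaf.
The value on the tree edge at $z$ is a signed sum of $d-1$ coordinates, and the constraint on this edge alone gives $\rho\le\int_{-1/2}^{1/2}f_{d-1}=u_d\le\frac23$.
If, instead, both vertices are cut vertices of $G'$, then $G$ is a cycle of four bundles.
Their sizes are all odd, since $G$ is Eulerian, and at most one size is $1$, since $G$ is $4$-edge-connected.
Then $\rho\le u_3^2<\frac23$, and the claim is proved.

For $n=9,10,11,12$, we may take $A=\frac12,\frac9{20},\frac49,\frac25$, respectively.
With $M=\frac23$, inequality~\eqref{eq:refined} reads $w(G)\le\frac34A-\frac3{16}A^3$.
The right-hand side is less than $0.352$, $0.321$, $0.317$, $0.289$, respectively, and we conclude by~\eqref{eq:theta}.

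{\em Case $m\le2$.}
The edges of multiplicity $1$ form a simple graph with even degrees, so they form a triangle or a $4$-cycle, or are absent.
A $4$-cycle would force $n\le8$.
Three graphs remain, and we apply~\eqref{eq:average} to each.

The first is a triangle whose vertices are joined to a fourth vertex by double edges, so $n=9$.
Six of its contractions are $\Delta(3,3,1)$ and three are $\Delta(4,2,2)$.
Hence
\[
w(G)\le\tfrac1{11}\big(6\cdot\tfrac9{20}+3\cdot\tfrac{71}{180}\big)<0.354<\theta_9.
\]
The second has five double edges, so $n=10$.
Eight of its contractions are $\Delta(4,2,2)$ and two are $\Delta(4,4,0)$.
Hence
\[
w(G)\le\tfrac1{12}\big(8\cdot\tfrac{71}{180}+2\cdot\tfrac49\big)<0.338<\theta_{10}.
\]
The third has six double edges, so $n=12$, and it is $6$-edge-connected.
Each contraction has ten edges, so $w(G)\le\frac{12}{16}\cdot\frac23u_6=0.275<\theta_{12}$.
\end{proof}

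\begin{prop}\label{prop:theta}
If $G$ is Eulerian, $k\ge4$ and $n\ge9$, then $w(G)<\theta_n$.
\end{prop}
\begin{proof}
We use induction on $k$, starting from Lemma~\ref{lem:four}.
Let $k\ge5$, so that $n\ge10$.
Take $e$ as in~\eqref{eq:goodedge}, of multiplicity $m$.
The graph $G/e$ has at least four vertices, so $n-m\ge8$.

If $n-m=8$, we use the bound $w(G/e)\le\frac25$ from Theorem~\ref{thm:graphs}.
When $m\le2$, we have $n=10$ and $w(G)\le\frac{10}{12}\cdot\frac25<\theta_{10}$.
When $m\ge3$, we have
\[
w(G)\le\tfrac25u_m<\tfrac23\sqrt{3/8}\,u_m<\tfrac23u_{m+5}=\theta_n.
\]

If $n-m\ge9$, then $w(G/e)<\theta_{n-m}$ by induction.
When $m\ge3$, Lemma~\ref{lem:bundle} and~\eqref{eq:submult} give $w(G)<\frac23u_mu_{n-m-3}<\theta_n$.
When $m\le2$, we have
\[
w(G)<\frac n{n+2}\,\theta_{n-2}<\frac n{n+2}\sqrt{\frac{n-3}{n-5}}\,\theta_n<\theta_n,
\]
since $(n-3)/(n-5)\le1+4/n$ for $n\ge10$.
\end{proof}

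\begin{proof}[Proof of Theorem~\ref{thm:size}]
By Lemma~\ref{lem:dictionary}, the graph $G_\pi$ is loopless, $4$-edge-connected and Eulerian.
It has two vertices exactly when $n$ is even and $\pi$ is the partition in (a).
So (a) follows from Proposition~\ref{prop:un}.

Let $n$ be odd.
Then $\pi$ has at least three blocks, and if it has four or more, then $n\ge9$.
By Lemma~\ref{lem:three}(i), Proposition~\ref{prop:theta} and~\eqref{eq:cheb}, we have $w_\pi\le v_n$, with equality if and only if $G_\pi=\Delta(n-4,3,1)$.
Among the graphs $\Delta(a,b,c)$ with $a,b,c$ odd and $b+c\ge4$, this is the only one with $n$ edges and a vertex of degree $4$, and such a vertex is a block with two elements.
Finally, any Euler tour of $\Delta(n-4,3,1)$ gives an element of $\PC(n)$ of weight $v_n$.
\end{proof}

The relation $v_n\sim\frac23u_n$ stated in the introduction follows from~\eqref{eq:cheb}.

\section{Connection with random Vandermonde and Toeplitz matrices}
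\label{sec:matrices}

Let $X_N$ be the $N\times N$ matrix with entries $N^{-1/2}z_i^{\,j}$, where $z_1,\ldots,z_N$ are independent and uniformly distributed on the unit circle.
The moment formula of~\cite{RD} is
\[
\lim_{N\to\infty}\frac1N\,\mathbb E\operatorname{Tr}\big((X_NX_N^*)^n\big)=\sum_{\pi\in\Pc(n)}w_\pi.
\]
For the form of the weights used in Definition~\ref{defi:weight}, see~\cite[Lemma 2.1]{BD}.
Restricting the sum to pair partitions gives the moments of the limiting spectral distribution of random symmetric Toeplitz matrices~\cite{BDJ,HM}.
Our bound extends to every term of these sums.

Given $\pi\in\Pc(n)$, let $\hat\pi$ be the smallest noncrossing partition whose blocks are unions of blocks of $\pi$.
The restrictions of $\pi$ to the blocks of $\hat\pi$ are connected partitions (see~\cite[Section 2]{Dy}), and we call them the {\em components} of $\pi$.

\begin{cor}\label{cor:all}
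If some component of $\pi\in\Pc(n)$ has $k$ blocks, then $w_\pi\le2/(k+1)$.
In particular, every partition that has a crossing has weight at most $\frac23$.
\end{cor}
\begin{proof}
We use induction on the number of components, starting from Theorem~\ref{thm:blocks}.
A noncrossing partition with at least two blocks has at least two blocks that are cyclic intervals.
So we can choose a block $I$ of $\hat\pi$ that is a cyclic interval and does not carry the given component.
Let $\pi'$ be the restriction of $\pi$ to the complement of $I$.
The blocks contained in $I$ span a connected subgraph of $G_\pi$, which is joined to the rest by two edges.
Contracting a spanning tree of this subgraph, together with one of these two edges, yields $G_{\pi'}$ up to loops.
So $w_\pi\le w_{\pi'}$ by~\eqref{eq:contract}, and the given component is still a component of $\pi'$.
For the last statement, two blocks that cross lie in the same component.
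\end{proof}

These results bound individual terms, and do not determine the growth of the moments.
They also concern only the integrals $w_\pi=\int_0^1\Lambda_\pi(1,\ldots,1)(t)\,dt$ of the $C[0,1]$-valued maps $\Lambda_\pi$ in~\cite{BD,Dy}.
Here $\Lambda_\pi(1,\ldots,1)(t)$ is the volume of the section $s_n=t$ of $K_\pi\cap[0,1]^n$.
For the partitions in~\eqref{eq:extremal}, it equals
\[
\int_{t-1}^{t}(1-|s|)^{k-1}\,ds=\frac{2-t^k-(1-t)^k}k.
\]
We do not know whether this function is a pointwise upper bound for all purely crossing partitions with $k$ blocks.

\begin{thebibliography}{99}

\bibitem{Ba}
K.~Ball, \emph{Volumes of sections of cubes and related problems}, Geometric aspects of functional analysis (1987--88), Lecture Notes in Math., vol.~1376, Springer, Berlin, 1989, pp.~251--260.

\bibitem{BFG}
F.~A. Bartha, F.~Fodor and B.~Gonz\'alez Merino, \emph{Central diagonal sections of the $n$-cube}, Int. Math. Res. Not. IMRN (2021), 2861--2881; arXiv:2005.08292.

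\bibitem{BD}
M.~Boedihardjo and K.~Dykema, \emph{Asymptotic $*$-moments of some random Vandermonde matrices}, Adv. Math. \textbf{318} (2017), 1--45; arXiv:1602.02815.

\bibitem{BDJ}
W.~Bryc, A.~Dembo and T.~Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006), 1--38.

\bibitem{Dy}
K.~J. Dykema, \emph{Generating functions for purely crossing partitions}, Australas. J. Combin. \textbf{66} (2016), 276--287; arXiv:1602.03469.

\bibitem{HM}
C.~Hammond and S.~J. Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005), 537--566; arXiv:math/0312215.

\bibitem{LP}
M.~V. Lomonosov and V.~P. Polesskii, \emph{Lower bound of network reliability}, Problems Inform. Transmission \textbf{8} (1972), 118--123.

\bibitem{OT}
S.~Ok and C.~Thomassen, \emph{On the minimum number of spanning trees in $k$-edge-connected graphs}, J. Graph Theory \textbf{84} (2017), 286--296.

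\bibitem{RD}
\O.~Ryan and M.~Debbah, \emph{Asymptotic behavior of random Vandermonde matrices with entries on the unit circle}, IEEE Trans. Inform. Theory \textbf{55} (2009), 3115--3147.

\bibitem{TW}
G.~H. Tucci and P.~A. Whiting, \emph{Eigenvalue results for large scale random Vandermonde matrices with unit complex entries}, IEEE Trans. Inform. Theory \textbf{57} (2011), 3938--3954; arXiv:1010.0624.

\end{thebibliography}
\end{document}
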